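# SM-estimators for canonical correlation analysis under general elliptical laws and in increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonical correlation analysis (CCA) replaces two random vectors by $r$ pairs of linear combinations that predict each other well. SM-estimators choose these combinations by minimizing an M-scale of the prediction errors, after standardizing with preliminary dispersion estimators. Their asymptotic normality has been stated for unimodal elliptical densities with eight moments, in fixed dimension and under a nonsingularity condition. We keep the smooth bounded loss and assume a gap after the $r$-th canonical correlation. For $r\ge2$ and total dimension $m\ge5$, we allow any radial law whose mass at zero is below an explicit bound: no moment, density or unimodality is needed. For $r=1$ one moment suffices, and for $m-r=2$ we add a support condition. We obtain an explicit linear expansion, up to rotation, when $r$ is fixed, $m/n\to0$ and the preliminary estimators are consistent in operator norm. In fixed dimension, with asymptotically linear preliminary estimators, it gives asymptotic normality and shows their contribution to the covariance. In increasing dimension, under further conditions on the rank, the dimensions and the preliminary estimators, it gives asymptotic normality for normalized contrasts whose true value is $O(m^{-1/2})$.

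**Keywords** Canonical correlation analysis · S-estimation · Elliptical distributions · Heavy tails · Increasing dimension

**Mathematics Subject Classification** 62H20 · 62F35 · 62E20

## 1 Introduction

Canonical correlation analysis (CCA) describes the association between $x\in\mathbb R^p$ and $y\in\mathbb R^q$ through a few linear combinations. Let $m=p+q$, and let $z=(x^t,y^t)^t$ have location $\mu=(\mu_x^t,\mu_y^t)^t$ and positive definite dispersion matrix $\Sigma$, with blocks $\Sigma_{xx},\Sigma_{xy},\Sigma_{yy}$. The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. We put $\rho_k=0$ for $k>\min(p,q)$. For $r\le\min(p,q)$, the first $r$ pairs of canonical vectors are the rows of matrices $A_o,B_o$ such that
$$A_o\Sigma_{xx}A_o^t=B_o\Sigma_{yy}B_o^t=I_r,\qquad A_o\Sigma_{xy}B_o^t=\operatorname{diag}(\rho_1,\dots,\rho_r).$$
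Put $a_o=A_o\mu_x-B_o\mu_y$. When $\mu$ and $\Sigma$ are the mean and covariance, $(A_o,B_o,a_o)$ minimizes $E\|Ax-By-a\|^2$ under the first two constraints.

Following the approach of Maronna (2005) to principal components, Adrover and Donato (2015) replaced this mean square by an M-scale. Given a sample $z_1,\dots,z_n$, a bounded loss $\chi$ and $\delta\in(0,1)$, let
$$\hat\sigma(A,B,a)=\inf\Big\{\sigma>0:\ \frac1n\sum_{i=1}^n\chi\Big(\frac{\|Ax_i-By_i-a\|^2}{\sigma}\Big)\le\delta\Big\}.$$
Given positive definite preliminary estimators $\hat\Sigma_{xx},\hat\Sigma_{yy}$, an SM-estimator is a measurable solution
$$(\hat A,\hat B,\hat a)\in\arg\min\big\{\hat\sigma(A,B,a):\ A\hat\Sigma_{xx}A^t=B\hat\Sigma_{yy}B^t=I_r,\ a\in\mathbb R^r\big\}.\tag{1}$$
We write $\hat\sigma$ for the minimum.

The closest earlier result is Theorem 2 of Adrover and Donato (2023), which is to our knowledge the only distributional result for (1). It states asymptotic normality in fixed dimension, with $r=\operatorname{rank}\Sigma_{xy}$ and distinct nonzero canonical correlations. It assumes an elliptical density with a nonincreasing generator (their conditions C8–C10), $E\|z\|^8<\infty$ (C13), and a nonsingular Jacobian of the expected estimating function (C14).

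Two points in that statement need repair. First, for every orthogonal $r\times r$ matrix $Q$, problem (1) is invariant under
$$(A,B,a)\mapsto(QA,QB,Qa).\tag{2}$$
The expected estimating function vanishes along the whole orbit of the true value. Hence C14 cannot hold when $r\ge2$, and a representative of the orbit must be chosen. Second, the constraints in (1) pass the error of the preliminary estimators on to $\hat A$ and $\hat B$ at first order. The limit law therefore depends on those estimators, and their consistency alone does not give a root-$n$ rate.

Other estimators are better understood. Anderson (1999) treated classical CCA under normality. Taskinen et al. (2006) studied CCA based on robust scatter and shape matrices, and Alfons et al. (2017) studied projection pursuit. In high dimension, Qian et al. (2025) gave rates for sparse CCA based on spatial signs, and Wang et al. (2026) developed inference for spiked eigenspaces of elliptical laws without moment conditions. These results do not cover (1). The difficulty with (1) is that it downweights only the $r$-dimensional residual, so its score is unbounded in the other $m-r$ directions.

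We repair the two points above and extend the theorem in two directions. The first concerns the model. For $r\ge2$ and $m\ge5$, the only requirement on a fixed radial law is that its mass at zero be less than $1-\delta$. The reason is that an observation with large radius $\xi$ has a small residual with probability $O(\xi^{-r})$, which offsets the factor $\xi^2$ in its squared score. For $r=1$ one moment remains. The second direction concerns the dimension. For fixed $r$ and preliminary estimators consistent in operator norm, our linear expansion holds whenever $m/n\to0$, with no logarithmic loss. The main step is a uniform bound on the number of remote observations that a small change of $(A,B)$ can fit.

Section 2 gives the model and proves consistency. Section 3 contains the expansion and the limit laws, and Section 4 some closing comments. All proofs are in the Appendix.

## 2 Consistency under general elliptical laws

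We consider independent copies $z_1,\dots,z_n$ of
$$z=\mu+\xi\,\Sigma^{1/2}U,\tag{3}$$
where $U$ is uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$ and $\xi\ge0$ is independent of $U$. Every elliptical law with positive definite dispersion has this form (Fang et al. 1990). The quantities $p,q,\mu,\Sigma$ and the law of $\xi$ may depend on $n$, while $r,\chi,\delta$ do not. We speak of a *fixed model* when the law of $z$ does not depend on $n$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ the operator norm.

Separate affine changes of $x$ and $y$ lead to *canonical coordinates*, in which
$$\mu=0,\qquad \Sigma_{xx}=I_p,\qquad\Sigma_{yy}=I_q,\qquad(\Sigma_{xy})_{jk}=\rho_j1(j=k),$$
and $A_o=(I_r,0)$, $B_o=(I_r,0)$, $a_o=0$. Problem (1) keeps its form when the preliminary estimators are transformed along with the data. We use these coordinates unless otherwise stated, and put
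$$E^x=\hat\Sigma_{xx}-I_p,\qquad E^y=\hat\Sigma_{yy}-I_q.$$

The following conditions will be used.

**A1** $\chi:[0,\infty)\to[0,1]$ is nondecreasing and twice continuously differentiable, $\chi(0)=0$, and $\chi=1$ on some half-line.

**A2** Either $p,q$ are fixed and $m\ge3$, or $m\to\infty$ and $m/n\to0$.

**A3** The values $1>\rho_1\ge\dots\ge\rho_r$ do not depend on $n$, and $\sup_n\rho_{r+1}<\rho_r$.

**A4** $\xi$ converges in law to some $\xi_\infty$ with $\Pr(\xi_\infty=0)<1-\delta$. If $m$ is fixed and $m-r=2$, the support of $\xi_\infty$ is an interval containing $0$.

**A5** $\|E^x\|_{op}+\|E^y\|_{op}=O_P(t_n)$ for some $t_n\to0$.

A1 is what Theorem 2 of Adrover and Donato (2023) requires of the loss. A3 allows ties and allows $r<\operatorname{rank}\Sigma_{xy}$. The support condition in A4 concerns only $(r,m)=(1,3)$ and $(2,4)$, and it holds in a fixed model with a nonincreasing density generator. A4 allows discrete and multimodal radial laws, and it covers normal and Cauchy data in increasing dimension. In a fixed model, A5 is just consistency.

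Let $\sigma_o$ solve $E\chi(\|A_ox-B_oy\|^2/\sigma_o)=\delta$. By Lemma A.1 it exists and is unique for large $n$. Put
$$\nu_n=\sqrt{m/n}+t_n .$$
We call a solution of (1) *aligned* if it minimizes $\|\hat A-A_o\|^2+\|\hat B-B_o\|^2$ within its orbit under (2).

**Theorem 1** *Assume model (3) and A1–A5. Then (1) has a solution and $\hat\sigma-\sigma_o=O_P(\nu_n)$. Every sequence of aligned solutions satisfies*
$$\|\hat A-A_o\|+\|\hat B-B_o\|+\|\hat a\|=o_P(1).$$

*Proof* See the Appendix. □

## 3 Asymptotic behavior of the SM-estimators

### 3.1 Notation

Write $P_nf=n^{-1}\sum_if(z_i)$ and $u=(A_ox-B_oy)/\sqrt{\sigma_o}$. For $j\le r$ set
$$h_j=\frac{E\{\chi'(\|u\|^2)(x_j-y_j)^2\}}{2(1-\rho_j)},\qquad \eta_j=E\{2\chi'(\|u\|^2)+4\chi''(\|u\|^2)u_j^2\},$$
$$\zeta_j=\chi'(\|u\|^2)(x_j-y_j)/h_j .$$
Lemma A.1 shows that $h_j$ and $\eta_j$ have positive limits. This replaces any nonsingularity assumption.

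We now define matrices $\alpha\in\mathbb R^{r\times p}$ and $\beta\in\mathbb R^{r\times q}$. Terms with an index out of range are read as zero. For $j\le r<k$, let
$$L^x_{jk}=(1-\rho_j)E^x_{jk}-P_n(\zeta_jx_k),\qquad L^y_{jk}=(1-\rho_j)E^y_{jk}+P_n(\zeta_jy_k),$$
$$\alpha_{jk}=\frac{\rho_jL^x_{jk}+\rho_kL^y_{jk}}{\rho_j^2-\rho_k^2},\qquad \beta_{jk}=\frac{\rho_kL^x_{jk}+\rho_jL^y_{jk}}{\rho_j^2-\rho_k^2}.\tag{4}$$
For $j,k\le r$, let
$$H_{jk}=P_n\{\zeta_j(x_k+y_k)\}-\tfrac12(2-\rho_j+\rho_k)(E^x_{jk}-E^y_{jk}),$$
$$K_{jk}=\frac{h_kH_{kj}-h_jH_{jk}}{2(h_j+h_k)(\rho_j+\rho_k)},\qquad \alpha_{jk}=K_{jk}-\tfrac12E^x_{jk},\qquad\beta_{jk}=-K_{jk}-\tfrac12E^y_{jk}.\tag{5}$$

Alignment suffices for quantities that are invariant under (2). To estimate individual canonical vectors, the rotation must be chosen from the data. We use a weighted covariance matrix, in the spirit of the algorithms of Maronna (2005) and Adrover and Donato (2015).

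Let $\kappa\ge0$ be a function on $[0,\infty)$ with compact support, a Lipschitz derivative and $\kappa(0)>0$. For instance, $\kappa=1-\chi$ will do. With $\hat u=(\hat Ax-\hat By-\hat a)/\sqrt{\hat\sigma}$, call a solution *ordered* if
$$\hat N=P_n\{\kappa(\|\hat u\|^2)\hat u\hat u^t\}$$
is diagonal with nondecreasing entries. Any solution with $\hat\sigma>0$ can be rotated to this form. We fix the signs of the rows by $\hat A_{jj}\ge0$.

When $\rho_1>\dots>\rho_r$, the numbers $N_j=E\{\kappa(\|u\|^2)u_j^2\}$ have distinct limits (Lemma A.1). In that case let $Z$ be the $r\times r$ matrix with zero diagonal and
$$Z_{jk}=\frac{P_n\{\kappa(\|u\|^2)u_ju_k\}}{N_j-N_k}+\frac{2-\rho_j-\rho_k}{4(\rho_j-\rho_k)}(E^x_{jk}+E^y_{jk}),\qquad j\ne k.\tag{6}$$

### 3.2 Linear expansion, asymptotic normality and variances

One more condition is needed. It is void for $r\geq2$.

**A6** If $r=1$, the variables $\xi$ are uniformly integrable in $n$. In a fixed model this means $E\|z\|<\infty$.

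**Theorem 2** *Assume model (3) and A1–A6.*

*(i) We have $\|\alpha\|+\|\beta\|=O_P(\nu_n)$, and every sequence of aligned solutions satisfies*
$$\|\hat A-A_o-\alpha\|+\|\hat B-B_o-\beta\|=o_P(\nu_n),\qquad \hat a_j=\frac{2h_j}{\eta_j}P_n\zeta_j+o_P(\nu_n).$$

*(ii) If $\rho_1>\dots>\rho_r$, the same holds for ordered solutions, with $\alpha+ZA_o$ and $\beta+ZB_o$ in place of $\alpha$ and $\beta$.*

*Proof* See the Appendix. □

**Theorem 3** *Assume a fixed model (3) and A1–A6. Suppose that $E^x=P_n\Psi^x+o_P(n^{-1/2})$ and $E^y=P_n\Psi^y+o_P(n^{-1/2})$, where $\Psi^x,\Psi^y$ are centered and square integrable.*

*(i) For aligned solutions, $\sqrt n(\hat A-A_o,\hat B-B_o,\hat a-a_o)$ has a centered normal limit. Its covariance is that of the array obtained from the expansion in Theorem 2(i) by deleting $P_n$ and writing $\Psi^x,\Psi^y$ for $E^x,E^y$.*

*(ii) If $\rho_1>\dots>\rho_r$, the same holds for ordered solutions, with the expansion in Theorem 2(ii).*

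*(iii) In either case, suppose that $\rho_{r+1}=0$, $p>r$ and $\Psi^x_{jk}=\vartheta(\|x\|)x_jx_k$ for $j\le r<k$. Then the entries $\sqrt n\hat A_{jk}$, $j\le r<k$, are asymptotically independent, with variances*
$$s_j^2=\rho_j^{-2}E\big[\{(1-\rho_j)\vartheta(\|x\|)x_j-\zeta_j\}^2x_p^2\big].\tag{7}$$

*Proof* See the Appendix. □

The form of $\Psi^x$ in (iii) is that of an affine equivariant dispersion functional (Croux and Haesbroeck 2000). The expansions are joint with those of the preliminary estimators. By the delta method, the standardized vectors $\hat A\hat\Sigma_{xx}^{1/2}$ and $\hat B\hat\Sigma_{yy}^{1/2}$, computed in the original coordinates, are therefore asymptotically normal too.

**Remark 1** For $r=1$ in a fixed model, $E(\zeta_1^2\|z\|^2\mid\xi)$ is of exact order $\xi$ as $\xi\to\infty$. Thus A6 is precisely the condition for the score $\zeta_1z$ to be square integrable.

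**Remark 2** As a formal check, take normal data and $\chi(t)=t$ in (7). Sample covariances correspond to $\vartheta=1$ and give the classical value $(1-\rho_j^2)/\rho_j^2$ of Anderson (1999). Known blocks correspond to $\vartheta=0$ and give $2(1-\rho_j)/\rho_j^2$.

### 3.3 Asymptotic normality in increasing dimension

When $m\to\infty$, the remainder in Theorem 2 may exceed $n^{-1/2}$ in norm. If $r=\operatorname{rank}\Sigma_{xy}$, symmetry spreads it evenly over the last $p-r$ coordinates. To use this we assume the following.

**A7a** $\hat\Sigma_{xx}$ is an affine equivariant function of the $x_i$, or equals $\Sigma_{xx}$, and $\hat\Sigma_{yy}$ depends only on the $y_i$. The rule selecting an orbit of solutions of (1) commutes in law with the affine maps of $x$ that preserve $\Sigma_{xx}$.

**A7b** A5 holds with $t_n=\sqrt{m/n}$. For $j,k\le r$, both $E^x_{jk}$ and $E^y_{jk}$ are $o_P(t_n)$. There are functions $\vartheta_n$ such that the variables $\vartheta_n(\|x\|)^2x_1^2x_p^2$ are uniformly integrable and
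$$\sum_{j\le r<k}\big[E^x_{jk}-P_n\{\vartheta_n(\|x\|)x_jx_k\}\big]^2=o_P(m/n).$$

The requirement on the selection rule is automatic when the minimizing orbit is unique. Otherwise one can center and standardize the $x_i$, rotate them by an independent Haar orthogonal matrix, apply any rule and transform back. For $m\to\infty$, A7b holds for known blocks under any radial law, with $\vartheta_n=0$. It also holds for sample covariances of normal data, with $\vartheta_n=1$.

**Theorem 4** *Assume model (3), A1–A6, A7a and A7b, with $m\to\infty$, $\liminf p/m>0$ and $\rho_{r+1}=0$. Suppose that the values (7), computed with $\vartheta_n$, converge to $\bar s_1^2,\dots,\bar s_r^2$. Let $v_n\in\mathbb R^p$ be nonrandom unit vectors with $\|A_ov_n\|=O(m^{-1/2})$. Then aligned solutions satisfy*
$$\sqrt n(\hat A-A_o)v_n\xrightarrow{\mathcal D}N_r\big(0,\operatorname{diag}(\bar s_1^2,\dots,\bar s_r^2)\big),\qquad \frac np\|\hat A-A_o\|^2\xrightarrow{P}\sum_{j=1}^r\bar s_j^2 .$$
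*If $\rho_1>\dots>\rho_r$, the same holds for ordered solutions.*

*Proof* See the Appendix. □

In the original coordinates the normalization of $v_n$ reads $v_n^t\Sigma_{xx}^{-1}v_n=1$. The theorem covers null hypotheses $A_ov_n=0$. It also covers contrasts of typical size, since $\|A_ov\|^2$ averages to $r/p$ over any orthonormal basis.

Some restriction on $v_n$ is unavoidable. With known blocks, the constraint in (1) gives $2\sum_j(1-\hat A_{jj})=\|\hat A-A_o\|^2$. This is of exact order $m/n$, which dominates $n^{-1/2}$ when $m^2/n\to\infty$.

## 4 Concluding remarks

The score of the SM-estimator is unbounded, but under ellipticity and with $r\ge2$ this costs no moment condition. Unimodality of the data is not needed either, because the $r$-dimensional residual is automatically unimodal. Both facts remain usable when $m/n\to0$.

We have kept $r$ fixed, and we have not determined the limit law for $r=1$ with an infinite first moment. The behavior of the preliminary estimators is a hypothesis, as in the earlier work. In particular, we have not verified A7b for specific robust dispersion estimators.

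## Appendix

The letters $c,C$ denote positive constants independent of $n$, and $n$ is taken large. We write $Pf$ for the expectation over a new observation, with any random parameters held fixed. Put $\ell(u)=\chi(\|u\|^2)$.

Let $D_o=(A_o,-B_o)$, with rows $d_j$. Then $\Sigma d_j^t=(1-\rho_j)d_j^t$, and the other eigenvalues of $\Sigma$ lie in $[1-\rho_{r+1},2]$. Put
$$V_o=D_o\Sigma D_o^t=\operatorname{diag}\{2(1-\rho_j)\},\qquad\Lambda=V_o/\sigma_o=\operatorname{diag}(\lambda_j).$$
Express $\Sigma^{-1/2}z$ in an orthonormal eigenbasis of $\Sigma$ that starts with the vectors $d_j^t/\sqrt2$. Its coordinates are
$$(e,w)=\xi(\gamma,g)\in\mathbb R^r\times\mathbb R^{m-r},$$
where $(\gamma,g)$ is uniform on the sphere of radius $\sqrt m$. Note that $u=\Lambda^{1/2}e$ and $m-r\ge\max(2,m/2)$.

We use two standard facts about the sphere. First, $\gamma$ has a density proportional to $(1-\|\gamma\|^2/m)^{(m-r-2)/2}$ on $\|\gamma\|^2<m$ (Fang et al. 1990). This density is bounded uniformly in $m$ and tends to the standard normal density as $m\to\infty$. Second, $Ee^{v^tU}\le e^{\|v\|^2/2}$. Applying the second fact conditionally to $g$, we obtain
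$$\Pr(\|\gamma\|\le t)\le Ct^r,\qquad E(e^{v^tg}\mid\xi,\gamma)\le e^{\|v\|^2}.\tag{8}$$

By A2 and A4, $e$ converges in law to some $e_\infty$. For positive definite $V$ and $b\in\mathbb R^r$, define
$$G_n(V,b)=E\ell(V^{1/2}e-b),$$
and define $G_\infty$ in the same way from $e_\infty$. By sphericity, $P\ell(Dz-b)=G_n(D\Sigma D^t,b)$ for every $D\in\mathbb R^{r\times m}$ of rank $r$.

**Lemma A.1** *Assume A1–A4.*

*(i) $G_n\to G_\infty$ locally uniformly, together with the derivatives of order at most two. For orthogonal $Q$, $G_n(QVQ^t,Qb)=G_n(V,b)$. Moreover, $G_n(V,0)$ is nondecreasing in each eigenvalue of $V$, and $G_n(V,tb)$ is nondecreasing in $t\ge0$.*

*(ii) For large $n$, $\sigma_o$ exists and is unique. The numbers $\sigma_o,h_j,\eta_j$ have positive finite limits. At $(\Lambda,0)$, the gradient of $G_n$ in $V$ is $\operatorname{diag}(h_j)$ and its Hessian in $b$ is $\operatorname{diag}(\eta_j)$.*

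*(iii) If $\rho_1>\dots>\rho_r$, the limits of $N_1,\dots,N_r$ are strictly increasing.*

*Proof* (i) For $(V,b)$ in a compact set, the integrand and its first two derivatives form a bounded equicontinuous family of functions of $e$, since $\ell=1$ outside a ball. Weak convergence is uniform over such a family. The invariance and the monotonicity in the eigenvalues follow from sphericity.

Anderson (1955) showed that if $W$ has a symmetric density with convex upper level sets, and $\mathcal K$ is symmetric and convex, then $\Pr(W-tb\in\mathcal K)$ is nonincreasing in $t\ge0$. Given $\xi>0$, the vector $V^{1/2}e$ has such a density, and $1-\ell$ is a mixture of indicators of centered balls. The case $\xi=0$ is immediate. This proves the last claim.

(ii) A radially nonincreasing density is a mixture of uniform densities on centered balls. For the limit law of $\gamma$, the radius of the ball has support $[0,\sqrt m]$ if $m$ is fixed and $m-r\ge3$. It has support $[0,\infty)$ if $m\to\infty$, and it equals $\sqrt m$ if $m-r=2$. By A4, in every case $e_\infty$ is a mixture of uniform laws on centered balls, and the mixing law $\varpi$ of the radius has as support an interval with endpoints $0$ and $\bar t\in(0,\infty]$. Radius $0$ stands for the point mass at the origin.

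The function $\sigma\mapsto G_\infty(V_o/\sigma,0)$ is continuous and nonincreasing. Its limits at $0$ and $\infty$ are $\Pr(\xi_\infty>0)>\delta$ and $0$. Let $\sigma_\infty$ be a point where it equals $\delta$, and put $\Lambda_\infty=V_o/\sigma_\infty$. Then $u_\infty=\Lambda_\infty^{1/2}e_\infty$ is a $\varpi$-mixture of uniform laws on the ellipsoids
$$\mathcal E_t=\{v:v^t\Lambda_\infty^{-1}v\le t^2\}.$$
Since $E\ell(u_\infty)>0=\ell(0)$, the function $\ell$ is not constant on $\mathcal E_{\bar t}$. So $\mathcal E_{\bar t}$ has an interior point $u^*$ with no zero coordinate and with $\chi'(\|u^*\|^2)>0$. Hence
$$\frac{\partial G_\infty}{\partial V_{jj}}(\Lambda_\infty,0)=E\{\chi'(\|u_\infty\|^2)e_{\infty,j}^2\}>0 .$$
In particular, the derivative in $\sigma$ is negative at $\sigma_\infty$. By (i), $\sigma_o$ exists, is unique and tends to $\sigma_\infty$, and $h_j$ tends to the displayed value.

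If $\mathbf n$ is the outer unit normal, the divergence theorem gives
$$\int_{\mathcal E_t}\partial_j^2\ell(v)\,dv=\int_{\partial\mathcal E_t}2\chi'(\|v\|^2)\,v_j\mathbf n_j\,dS\ge0,$$
because $\mathbf n_j$ has the sign of $v_j$. The integral is positive when $\partial\mathcal E_t$ passes close enough to $u^*$, and these values of $t$ have positive $\varpi$-measure. Also $\partial_j^2\ell(0)=2\chi'(0)\ge0$. Thus $\lim\eta_j=E\partial_j^2\ell(u_\infty)>0$. The off-diagonal entries of the gradient and the Hessian vanish by changes of sign of the coordinates.

(iii) Away from the origin, $u_\infty$ has a density $f$ that is a nonincreasing function of $v^t\Lambda_\infty^{-1}v$, strictly decreasing on $(0,\bar t^2)$. Let $j<k$, and let $v'$ be $v$ with coordinates $j$ and $k$ exchanged. Then
$$\lim(N_k-N_j)=\frac12\int\kappa(\|v\|^2)(v_k^2-v_j^2)\{f(v)-f(v')\}\,dv .$$
The diagonal of $\Lambda_\infty$ is strictly increasing, so the integrand is nonnegative. It is positive almost everywhere near the origin. □

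For the next lemma, put $\bar z=(e^t,w^t,-1)^t$. For $\theta=(\Theta_1,\Theta_2,b)\in\mathbb R^{r\times(m+1)}$ we have $\theta\bar z=\Theta_1e+\Theta_2w-b$. Let $\theta_o=(\Lambda^{1/2},0,0)$, so that $\theta_o\bar z=u$. The conclusion is a form of the stochastic differentiability of Pollard (1985); see He and Shao (2000) for related conditions in increasing dimension.

**Lemma A.2** *Assume A1–A4 and A6. Let $F:\mathbb R^r\to\mathbb R$ have a Lipschitz gradient and be constant outside a ball. Put*
$$R_\theta=F(\theta\bar z)-F(u)-\nabla F(u)^t(\theta-\theta_o)\bar z .$$
*Then $\|(P_n-P)\{\nabla F(u)\bar z^t\}\|=O_P(\sqrt{m/n})$, and for some fixed $\Delta>0$,*
$$\sup_{\|\theta-\theta_o\|\le\Delta}\frac{|(P_n-P)R_\theta|}{\|\theta-\theta_o\|^2+m/n}=o_P(1).$$

*Proof* Let $F$ be constant on $\{\|v\|\ge c_0\}$. Since $\Lambda$ has a positive definite limit, we can choose $\Delta,c_2>0$ and $c_1\ge1$ such that
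$$\|\Theta_1e-b\|\ge c_0+c_2\|e\|\quad\text{whenever }\|\theta-\theta_o\|\le2\Delta\text{ and }\|e\|>c_1.\tag{9}$$
For $T\ge1$ put
$$\pi(T)=\sup_nE\{\xi^{(2-r)_+}1(\xi>T)\}.$$
Then $\pi(T)\to0$ as $T\to\infty$, by tightness if $r\ge2$ and by A6 if $r=1$. We have $\|\bar z\|^2=1+m\xi^2$, and (8) gives $\Pr(\|e\|\le c_1\mid\xi)\le C\xi^{-r}$. Therefore
$$E\{\|\bar z\|^21(\|e\|\le c_1,\ \xi>T)\}\le Cm\pi(T),\qquad E\{\|\bar z\|^21(\|e\|\le c_1)\}\le Cm.\tag{10}$$
Since $\nabla F(u)=0$ for $\|e\|>c_1$, the first claim follows.

Let $\Delta_l=2^l\sqrt{m/n}$ for $0\le l\le l_n$, where $l_n$ is the first index with $\Delta_l\ge\Delta$. Split the sample space into
$$\Omega_1=\{\xi\le T\},\qquad\Omega_2=\{\xi>T,\ \|e\|\le c_1\},\qquad\Omega_3=\{\xi>T,\ \|e\|>c_1\},$$
and put
$$S_{k,l}=\sup_{\|\theta-\theta_o\|\le\Delta_l}|(P_n-P)(R_\theta1_{\Omega_k})| .$$
It suffices to show, for each $\varepsilon>0$ and $k=1,2,3$, that
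$$\lim_{T\to\infty}\limsup_{n\to\infty}\sum_{l=0}^{l_n}\Pr(S_{k,l}>\varepsilon\Delta_l^2)=0.\tag{11}$$
As a function of $v=(\theta-\theta_o)\bar z$, the remainder $R_\theta$ vanishes at $0$ and has gradient bounded by $C\min(\|v\|,1)$.

*Bounded radii.* For any $r\times(m+1)$ matrix $M$, the variable $\|M\bar z\|1_{\Omega_1}$ has subgaussian norm at most $CT\|M\|$. So for $\theta,\theta'$ in the ball of radius $\Delta_l$, the variable $(R_\theta-R_{\theta'})1_{\Omega_1}$ has subexponential norm at most $CT^2\Delta_l\|\theta-\theta'\|$.

By Bernstein's inequality (Vershynin 2018, Sect. 2.8), for $N\ge2$ functions $f$ of subexponential norm at most one,
$$E\max_f|(P_n-P)f|\le C\big\{\sqrt{(\log N)/n}+(\log N)/n\big\}.$$
Chain over nets of mesh $2^{-i}\Delta_l$, which can be chosen with at most $(3\cdot2^i)^{r(m+1)}$ points. This gives
$$ES_{1,l}\le CT^2\Delta_l^2\sum_{i\ge1}2^{-i}\big(\sqrt{im/n}+im/n\big)\le CT^2\Delta_l^2\sqrt{m/n}.$$
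As $l_n=O(\log(n/m))$, Markov's inequality proves (11) for $k=1$.

*Large radii and small residuals.* The contraction inequality of Maurer (2016) states that, for $L$-Lipschitz functions $\phi_i$ on $\mathbb R^r$, vectors $v_i(\theta)\in\mathbb R^r$ and independent random signs $\epsilon_i,\epsilon_{ij}$,
$$E\sup_\theta\sum_i\epsilon_i\phi_i(v_i(\theta))\le\sqrt2\,L\,E\sup_\theta\sum_{i,j}\epsilon_{ij}v_{ij}(\theta).$$
Symmetrize, and apply this with $v_i(\theta)=(\theta-\theta_o)\bar z_i1_{\Omega_2}(z_i)$. Absolute values cost only a factor two, since $R_{\theta_o}=0$. By (10),
$$ES_{2,l}\le C\Delta_l\{E(\|\bar z\|^21_{\Omega_2})/n\}^{1/2}\le C2^{-l}\Delta_l^2\sqrt{\pi(T)} .$$
This proves (11) for $k=2$.

*Large radii and large residuals.* On $\Omega_3$ the remainder is bounded. By (9), it vanishes unless $\|\Theta_2g\|\ge c_2\|\gamma\|$. Define $\varrho=c_2\|\gamma\|/\sqrt r$ on $\Omega_3$, and $\varrho=\infty$ elsewhere. On $\Omega_3$ we have $\xi>1/\|\gamma\|$. Hence, for all $t>0$,
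$$\Pr(\varrho\le t)\le\Pr(\|\gamma\|\le Ct)\,\Pr\{\xi>\max(T,1/(Ct))\}\le C\pi(T)t^2.\tag{12}$$
For $r\ge2$ this uses $\min(1,t^r)\le t^2$. For $r=1$ it uses Markov's inequality on the second factor.

Considering the rows of $\Theta_2$ separately, we get
$$\sup_{\|\theta-\theta_o\|\le\Delta_l}P_n(|R_\theta|1_{\Omega_3})\le C\sup_{\|v\|\le1}P_n1(\varrho\le\Delta_l|v^tg|)\le C\sup_{\|v\|\le1}P_nf_v,\tag{13}$$
where $f_v=(|v^tg|+1-\varrho/\Delta_l)_+$. The same bounds hold with $P$ in place of $P_n$.

The variable $\varrho$ is a function of $(\xi,\gamma)$. So for $\lambda\ge1$ and $\|v\|\le2$, (8) and (12) give
$$Ee^{\lambda f_v}\le1+2e^{\lambda+4\lambda^2}Ee^{-\lambda\varrho/\Delta_l}\le1+C_\lambda\pi(T)\Delta_l^2 .$$
In particular $Pf_v\le C\pi(T)\Delta_l^2$, which controls the population term in $S_{3,l}$.

The map $v\mapsto P_nf_v$ is convex. The unit ball lies in the convex hull of $2\mathcal V$, where $\mathcal V$ is a $1/2$-net of the unit sphere with at most $5^m$ points. Since $n\Delta_l^2=4^lm$, it follows that
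$$\Pr\Big(\sup_{\|v\|\le1}P_nf_v>\varepsilon\Delta_l^2\Big)\le5^m\exp\big[-\{\lambda\varepsilon-C_\lambda\pi(T)\}4^lm\big].$$
Take first $\lambda$ and then $T$ large. The sum over $l$ is then as small as we wish, uniformly in $m$. With (13), this proves (11) for $k=3$. □

We next describe the constraint set. Let $\mathcal S$ consist of the matrices $\Xi$ such that $D_o+\Xi=(A,-B)$, with $AA^t=BB^t=I_r$, and $(D_o+\Xi)D_o^t$ is symmetric and positive semidefinite. Let $\mathcal T$ be the linear space of matrices $\tau=(X,-Y)$ such that the leading $r\times r$ blocks of $X$ and $Y$ are skew-symmetric and sum to zero. Note that $\tau D_o^t=0$ for $\tau\in\mathcal T$. Put $V(\Xi)=(D_o+\Xi)\Sigma(D_o+\Xi)^t$.

**Lemma A.3** *Assume A3. The following hold with constants independent of the dimension.*

*(i) For $\Xi\in\mathcal S$,*
$$V(\Xi)-V_o=\Xi\Sigma\Xi^t-\tfrac14(\Xi\Xi^tV_o+V_o\Xi\Xi^t).\tag{14}$$
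*The ordered eigenvalues of $V(\Xi)$ are at least those of $V_o$, and $\|\Xi\|^2\le C\operatorname{tr}\{V(\Xi)-V_o\}$.*

*(ii) Each $\Xi\in\mathcal S$ is within $C\|\Xi\|^2$ of $\mathcal T$. Each sufficiently small $\tau\in\mathcal T$ is within $C\|\tau\|^2$ of $\mathcal S$.*

*Proof* (i) We have $(D_o+\Xi)(D_o+\Xi)^t=D_oD_o^t=2I_r$, and $\Xi D_o^t$ is symmetric. Thus $\Xi D_o^t=-\Xi\Xi^t/2$. Together with $\Sigma D_o^t=D_o^tV_o/2$, this gives (14).

The eigenvalue inequalities are the Poincaré separation theorem applied to $W=(D_o+\Xi)/\sqrt2$. Let $\pi_k$ be the squared length of the image under $W$ of the $k$-th vector of our eigenbasis. Then $\pi_k\le1$ and $\sum_k\pi_k=r$, so
$$\operatorname{tr}\{V(\Xi)-V_o\}\ge2(\rho_r-\rho_{r+1})\Big(r-\sum_{j\le r}\pi_j\Big).$$
The matrix $M=(D_o+\Xi)D_o^t/2=I_r-\Xi\Xi^t/4$ has eigenvalues in $[0,1]$. Hence $\sum_{j\le r}\pi_j=\operatorname{tr}M^2\le\operatorname{tr}M=r-\|\Xi\|^2/4$.

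(ii) Let $\Xi=(X,-Y)\in\mathcal S$. The symmetric parts of the leading blocks of $X$ and $Y$ are $-XX^t/2$ and $-YY^t/2$, and their skew parts sum to zero. Deleting the symmetric parts gives the required element of $\mathcal T$.

Conversely, let $\tau=(X,-Y)\in\mathcal T$. The matrices $(I_r+XX^t)^{-1/2}(A_o+X)$ and $(I_r+YY^t)^{-1/2}(B_o+Y)$ have orthonormal rows. Their leading blocks sum to $2I_r+O(\|\tau\|^2)$. By polar decomposition, a common rotation of the form $I_r+O(\|\tau\|^2)$ makes this sum symmetric and positive definite. □

**Proof of Theorem 1** The function $\hat\sigma(A,B,a)$ is lower semicontinuous. It tends to infinity with $\|a\|$, uniformly over the compact set of feasible $(A,B)$. So a solution exists.

Put $J=\operatorname{diag}(\hat\Sigma_{xx}^{-1/2},\hat\Sigma_{yy}^{-1/2})-I_m$, so that $\|J\|_{op}=O_P(t_n)$. By polar decomposition, the feasible matrices $(A,-B)$ are exactly the rotations of
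$$D(\Xi)=(D_o+\Xi)(I_m+J),\qquad\Xi\in\mathcal S .$$
Write $V_J(\Xi)=D(\Xi)\Sigma D(\Xi)^t$. Uniformly in $\Xi$, this equals $V(\Xi)+O_P(t_n)$.

A class of sets defined by one polynomial inequality of bounded degree in $d$ real parameters has VC dimension $O(d)$ (Goldberg and Jerrum 1995). Over a class of VC dimension $d$, the expected supremum of $|P_n-P|$ is $O(\sqrt{d/n})$ (Vershynin 2018, Theorem 8.3.23). Since $\ell(v)=\int1(\|v\|^2>t)\,d\chi(t)$, we obtain
$$\sup_{D,b}|(P_n-P)\ell(Dz-b)|=O_P(\sqrt{m/n}).\tag{15}$$
By (15) and Lemmas A.1(i) and A.3(i), uniformly for $\sigma$ near $\sigma_\infty$,
$$\inf_{\Xi\in\mathcal S,\,b}P_n\ell\big(D(\Xi)z/\sqrt\sigma-b\big)=G_n(V_o/\sigma,0)+O_P(\nu_n).$$
If the left side is below $\delta$, then $\hat\sigma\le\sigma$. If it is above $\delta$, then $\hat\sigma\ge\sigma$. The function $G_n(V_o/\sigma,0)$ equals $\delta$ at $\sigma_o$ and has derivative at most $-c$ nearby. Hence $\hat\sigma-\sigma_o=O_P(\nu_n)$.

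Rotate a given solution so that $(\hat A,-\hat B)=D(\hat\Xi)$ with $\hat\Xi\in\mathcal S$, and put $\hat b=\hat a/\sqrt{\hat\sigma}$. By (15) and Lemma A.1(i),
$$G_n(V_J(\hat\Xi)/\hat\sigma,0)\le G_n(V_J(\hat\Xi)/\hat\sigma,\hat b)\le\delta+o_P(1)=G_n(V_o/\hat\sigma,0)+o_P(1).\tag{16}$$
The function $G_n(\cdot,0)$ is nondecreasing in each eigenvalue, with partial derivatives at least $c$ near $\Lambda$. Lemma A.3(i) therefore gives $\operatorname{tr}\{V(\hat\Xi)-V_o\}=o_P(1)$, and hence $\|\hat\Xi\|=o_P(1)$.

The function $G_n$ is even in $b$. By Lemma A.1, for $V$ near $\Lambda$ and all $b$,
$$G_n(V,b)-G_n(V,0)\ge c\min(\|b\|^2,1).$$
So (16) also gives $\hat b=o_P(1)$. Passing to the aligned solution does not increase $\|\hat A-A_o\|^2+\|\hat B-B_o\|^2$ and does not change $\|\hat a\|$. □

**Proof of Theorem 2** (i) Keep the preceding notation and work on the event $\hat\sigma>0$. By continuity of $\chi$, the average loss at scale $\hat\sigma$ is at most $\delta$ at a solution and at least $\delta$ at every feasible point. So $(\hat\Xi,\hat b)$ minimizes
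$$\mathcal L_n(\Xi,b)=P_n\ell\big(D(\Xi)z/\sqrt{\hat\sigma}-b\big)-P_n\ell\big(D(0)z/\sqrt{\hat\sigma}\big)$$
over $\mathcal S\times\mathbb R^r$.

Take any random $(\Xi,b)$ in this set with norm $o_P(1)$, and any $\tau\in\mathcal T$ with $\|\tau-\Xi\|\le C\|\Xi\|^2$. Put $\omega=\|\Xi\|+\|b\|+\nu_n$ and $J_1=-\frac12\operatorname{diag}(E^x,E^y)$. Then $\|J-J_1\|_{op}=O_P(t_n^2)$. By (14), $V_J(\Xi)-V_J(0)=O_P(\omega^2)$. Its $j$-th diagonal entry is $q_j(\tau)+o_P(\omega^2)$, where $\tau_j$ is the $j$-th row of $\tau$ and
$$q_j(\tau)=\tau_j\{\Sigma-(1-\rho_j)I_m\}\tau_j^t+2\tau_j(J_1\Sigma+\Sigma J_1)d_j^t .$$
By Lemma A.1, the population counterpart of $\mathcal L_n$ is
$$G_n(V_J(\Xi)/\hat\sigma,b)-G_n(V_J(0)/\hat\sigma,0)=\frac1{\sigma_o}\sum_jh_jq_j(\tau)+\frac12\sum_j\eta_jb_j^2+o_P(\omega^2).$$

Both arguments of $\ell$ in $\mathcal L_n$ have the form $\theta\bar z$, and $\|\theta-\theta_o\|=O_P(\omega)$ by Theorem 1. By Lemma A.2 with $F=\ell$, the centered part of $\mathcal L_n$ is
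$$(P_n-P)\big\{\nabla\ell(u)^t(\tau z/\sqrt{\sigma_o}-b)\big\}+o_P(\omega^2).$$
The function in braces has mean zero, because $\tau D_o^t=0$ makes $\tau z$ linear in $w$, and $\nabla\ell(u)$ is odd in $e$. Also $\partial_j\ell(u)=2h_j\zeta_j/\sqrt{\sigma_o}$. Consequently
$$\mathcal L_n(\Xi,b)=\mathcal Q_n(\tau,b)+o_P(\omega^2),\tag{17}$$
where
$$\mathcal Q_n(\tau,b)=\sum_j\frac{h_j}{\sigma_o}\{q_j(\tau)+2P_n(\zeta_j\tau_jz)\}+\sum_j\Big\{\frac{\eta_j}2b_j^2-\frac{2h_j}{\sqrt{\sigma_o}}b_jP_n\zeta_j\Big\}.$$

For $\tau=(X,-Y)$, the expression $q_j(\tau)+2P_n(\zeta_j\tau_jz)$ is the sum over $k$ of
$$\begin{aligned}&\rho_j(X_{jk}^2+Y_{jk}^2)-2\rho_kX_{jk}Y_{jk}\\&\quad+X_{jk}\{2P_n(\zeta_jx_k)-(2-\rho_j)E^x_{jk}+\rho_kE^y_{jk}\}\\&\quad-Y_{jk}\{2P_n(\zeta_jy_k)+(2-\rho_j)E^y_{jk}-\rho_kE^x_{jk}\}.\end{aligned}\tag{18}$$
For $k\le r$ we have $Y_{jk}=-X_{jk}$, and (18) equals $2(\rho_j+\rho_k)X_{jk}^2+2H_{jk}X_{jk}$. By A3 and Lemma A.1(ii), the quadratic part of $\mathcal Q_n$ is at least $c(\|\tau\|^2+\|b\|^2)$ on $\mathcal T\times\mathbb R^r$. By A5 and Lemma A.2, its linear part has norm $O_P(\nu_n)$. Hence its minimizer $(\tau^*,b^*)$ has norm $O_P(\nu_n)$.

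Let $\hat\tau\in\mathcal T$ and $\Xi^*\in\mathcal S$ approximate $\hat\Xi$ and $\tau^*$ as in Lemma A.3(ii). From $\mathcal L_n(\hat\Xi,\hat b)\le0$ and (17) we get $\|\hat\Xi\|+\|\hat b\|=O_P(\nu_n)$. The inequality $\mathcal L_n(\hat\Xi,\hat b)\le\mathcal L_n(\Xi^*,b^*)$ then gives
$$c\big(\|\hat\tau-\tau^*\|^2+\|\hat b-b^*\|^2\big)\le\mathcal Q_n(\hat\tau,\hat b)-\mathcal Q_n(\tau^*,b^*)\le o_P(\nu_n^2).$$
Therefore
$$D(\hat\Xi)-D_o=\tau^*+D_oJ_1+o_P(\nu_n),\qquad\hat a=\sqrt{\sigma_o}\,b^*+o_P(\nu_n).$$

It remains to compute the minimizer. Write $\tau^*=(X,-Y)$. For $k>r$, differentiate (18) and substitute $\alpha_{jk}=X_{jk}-E^x_{jk}/2$ and $\beta_{jk}=Y_{jk}-E^y_{jk}/2$. This gives
$$\rho_j\alpha_{jk}-\rho_k\beta_{jk}=L^x_{jk},\qquad\rho_j\beta_{jk}-\rho_k\alpha_{jk}=L^y_{jk},$$
which is (4). For $j<k\le r$, the variable $X_{jk}=-X_{kj}$ minimizes
$$2(h_j+h_k)(\rho_j+\rho_k)X_{jk}^2+2(h_jH_{jk}-h_kH_{kj})X_{jk},$$
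which gives (5). Also $\sqrt{\sigma_o}\,b_j^*=2h_jP_n\zeta_j/\eta_j$.

Finally, $D(\hat\Xi)D_o^t=(D_o+\hat\Xi)D_o^t+D_oJD_o^t+O_P(\nu_n^2)$. This matrix tends to $2I_r$ and is symmetric up to $O_P(\nu_n^2)$. Its orthogonal polar factor, which determines the aligning rotation, is thus $I_r+O_P(\nu_n^2)$. Alignment therefore leaves the expansion unchanged.

(ii) Let $F(v)=\kappa(\|v\|^2)vv^t$ and $\mathcal N_n(V,b)=EF(V^{1/2}e-b)$. Compute $\hat N$ from the representative $D(\hat\Xi)$. Lemma A.2, applied to each entry of $F$, gives
$$\hat N=\mathcal N_n(V_J(\hat\Xi)/\hat\sigma,\hat b)+(P_n-P)F(u)+O_P(\nu_n^2).$$
As in Lemma A.1(i), $\mathcal N_n$ and its first derivatives converge locally uniformly. The function is even in $b$, and $\mathcal N_n(V,0)$ is diagonal for diagonal $V$. Moreover $\mathcal N_n(QVQ^t,0)=Q\mathcal N_n(V,0)Q^t$. Differentiating this identity at $Q=I_r$ shows that, at $(\Lambda,0)$,
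$$d(\mathcal N_n)_{jk}=\frac{N_j-N_k}{\lambda_j-\lambda_k}\,dV_{jk},\qquad j\ne k.$$
From the proof of (i), for $j\ne k$,
$$V_J(\hat\Xi)_{jk}=-\tfrac12(2-\rho_j-\rho_k)(E^x_{jk}+E^y_{jk})+O_P(\nu_n^2).$$
Since $\lambda_j-\lambda_k=2(\rho_k-\rho_j)/\sigma_o$, we find
$$\hat N_{jk}=(N_j-N_k)Z_{jk}+o_P(\nu_n),\qquad\hat N_{jj}=N_j+O_P(\nu_n).$$
By Lemma A.1(iii) and first-order perturbation of simple eigenvectors, the rotation that orders the solution is $I_r+Z+o_P(\nu_n)$, with $Z=O_P(\nu_n)$. This proves (ii). □

**Proof of Theorem 3** We may take $t_n=n^{-1/2}$. Each $\zeta_j$ is bounded and vanishes when $\|e\|$ is large, so (10) shows that $\zeta_jz$ is square integrable. All the averaged functions in (4)–(6) and in the expansion of $\hat a$ have mean zero by symmetry. Theorem 2 and the central limit theorem give (i) and (ii).

Under the assumptions of (iii), put
$$\varphi_j=\{(1-\rho_j)\vartheta(\|x\|)x_j-\zeta_j\}/\rho_j .$$
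Then $\hat A_{jk}=P_n(\varphi_jx_k)+o_P(n^{-1/2})$ for $k>r$. The law of $z$ is invariant under a change of sign of a pair $(x_j,y_j)$, $j\le r$, and under a change of sign of a single $x_k$, $k>r$. So the variables $\varphi_jx_k$ are uncorrelated. Their variances are (7). □

**Proof of Theorem 4** Split $\hat A=(\hat A_1,\hat A_2)$, $v_n=(v_{(1)},v_{(2)})$ and $x=(x_{(1)},x_{(2)})$ after the first $r$ coordinates. Define $\varphi=(\varphi_1,\dots,\varphi_r)^t$ as above, with $\vartheta_n$, and put $M=P_n(\varphi x_{(2)}^t)$.

For any unit vector $v$, (8) gives
$$E\{\zeta_j^2(v^tw)^21(\xi>T)\}\le C\pi(T).$$
On $\{\xi\le T\}$, the variable $\zeta_jv^tw$ is subgaussian uniformly in $n$ and $v$. Thus the variables $\zeta_j^2(v^tw)^2$ are uniformly integrable. In particular, the averages in (5) are $O_P(n^{-1/2})$. Theorem 2 and A7b now give
$$\|\hat A_1-I_r\|+\|\hat A_2-M\|=o_P(\sqrt{m/n}).\tag{19}$$

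Since $\rho_{r+1}=0$, the law of $z$ is invariant under $x_{(2)}\mapsto Ox_{(2)}$ for every orthogonal $O$. The event that $(\hat A,-\hat B)D_o^t$ is nonsingular is invariant and has probability tending to one. On it the alignment is unique. By A7a, on this event $\hat A_2-M$ has the same law as $(\hat A_2-M)O^t$. So, given $\|\hat A_2-M\|$, the conditional mean of $\|(\hat A_2-M)v_{(2)}\|^2$ is at most $\|\hat A_2-M\|^2/(p-r)$. By (19) and $\liminf p/m>0$, this is $o_P(1/n)$. Using (19) again, with $\|v_{(1)}\|=O(m^{-1/2})$, we obtain
$$\sqrt n(\hat A-A_o)v_n=\sqrt n\,Mv_{(2)}+o_P(1).$$

The leading term has the law of $\|v_{(2)}\|\sqrt n\,P_n(\varphi x_p)$, and $\|v_{(2)}\|\to1$. The vector $\varphi x_p$ is centered with covariance $\operatorname{diag}(s_j^2)$. Its squared norm is uniformly integrable, by the argument above and A7b. Lindeberg's theorem gives the normal limit.

Next let $W_{j,n}=n\|M_j\|^2/(p-r)$, where $M_j$ is the $j$-th row of $M$. Its mean is $s_j^2$, so the sequence is tight. By invariance, $\sqrt n\,P_n(\varphi_jx_p)$ has the law of $W_{j,n}^{1/2}$ times an independent variable that tends in law to $N(0,1)$. Hence every limit in law $W$ of $W_{j,n}$ satisfies
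$$Ee^{-t^2W/2}=e^{-t^2\bar s_j^2/2}\quad\text{for all }t.$$
Thus $W_{j,n}\to\bar s_j^2$ in probability. Together with (19), this proves the second limit.

If $\rho_1>\dots>\rho_r$, then (6) and A7b give $Z=o_P(\sqrt{m/n})$. The ordered solution therefore differs from the aligned one by a rotation $I_r+o_P(\sqrt{m/n})$. Since $\|\hat A\|=O_P(1)$ and $\|\hat Av_n\|=O_P(m^{-1/2})$, this affects neither limit. □

## References

Adrover JG, Donato SM (2015) A robust predictive approach for canonical correlation analysis. J Multivar Anal 133:356–376

Adrover JG, Donato SM (2023) Aspects of robust canonical correlation analysis, principal components and association. TEST 32

Alfons A, Croux C, Filzmoser P (2017) Robust maximum association estimators. J Am Stat Assoc 112:436–445

Anderson TW (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc Am Math Soc 6:170–176

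Anderson TW (1999) Asymptotic theory for canonical correlation analysis. J Multivar Anal 70:1–29

Croux C, Haesbroeck G (2000) Principal component analysis based on robust estimators of the covariance or correlation matrix: influence functions and efficiencies. Biometrika 87:603–618

Fang KT, Kotz S, Ng KW (1990) Symmetric multivariate and related distributions. Chapman and Hall, London

Goldberg PW, Jerrum MR (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach Learn 18:131–148

He X, Shao QM (2000) On parameters of increasing dimensions. J Multivar Anal 73:120–135

Maronna R (2005) Principal components and orthogonal regression based on robust scales. Technometrics 47:264–273

Maurer A (2016) A vector-contraction inequality for Rademacher complexities. In: Algorithmic Learning Theory (ALT 2016). Springer, pp 3–17

Pollard D (1985) New ways to prove central limit theorems. Econom Theory 1:295–313

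Qian C, Liu Y, Feng L (2025) High dimensional sparse canonical correlation analysis for elliptical symmetric distributions. arXiv:2504.13018

Taskinen S, Croux C, Kankainen A, Ollila E, Oja H (2006) Influence functions and efficiencies of the canonical correlation and vector estimates based on scatter and shape matrices. J Multivar Anal 97:359–384

Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge

Wang Z, Yang Q, Han X (2026) Robust inference for spiked eigenspace under elliptical distributions. arXiv:2611.00538
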